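# Minimax Rates for Matched Learning of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched learning (M-learning) estimates an individualized treatment rule from observational data by comparing the outcomes of similar subjects on opposite treatments. Wu, Zeng and Wang (2020) bounded its regret under a geometric noise condition with exponent $\alpha$. We determine the optimal rate in this problem. With $d$ covariates, an $s$-Hölder outcome model ($s\le1$), an unknown propensity score and a regular covariate distribution, the minimax regret has exact order $n^{-\alpha/(2\alpha+1)}+n^{-2/(2+1/\alpha+d/s)}$. This holds for every matching function, and the rate is attained by the matched-pairs support vector machine with a suitable caliper. We then drop all lower bounds on the covariate density and all conditions on its support, and find the minimax exponent over densities bounded in $L^q$, for every $q\in[1,\infty]$. When the nearest-neighbor bias $n^{-s/d}$ dominates the sampling error, it can be improved by a power of $n$ if and only if $q>2-s/d$. One matching rule attains all these exponents without knowing $\alpha$ or $q$.

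**Keywords:** Individualized treatment rules; Caliper matching; Geometric noise; Minimax regret; Observational studies

## 1 Introduction

An individualized treatment rule (ITR) assigns treatment according to a patient's covariates. In a randomized trial, an ITR can be learned by weighted classification (Zhao et al., 2012). The theory commonly uses the geometric noise condition of Steinwart and Scovel (2007), which limits how much of the treatment effect lies near the decision boundary. With noise exponent $\alpha$, the benchmark regret is $n^{-\alpha/(2\alpha+1)}$; see Wang (2026) for a recent general treatment.

In observational data the treatment probabilities are unknown. Wu, Zeng and Wang (2020) proposed M-learning, which replaces inverse probability weighting by matching. Their Theorem 3.2 bounds the regret of nearest-neighbor M-learning under geometric noise. Even with the best tuning, that bound is no smaller than $n^{-2\alpha/\{(3\alpha+1)(d+2)\}}$, and it has no accompanying lower bound. Li and Yan (2024) also used nearest-neighbor matching for policy learning. Any such analysis must deal with the distance between matches, which causes a bias of order $n^{-1/d}$ for Lipschitz outcome models (Abadie & Imbens, 2006).

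Minimax results are available when the treatment effect itself is smooth. The work closest to ours is Gao and Han (2020), who showed that discarding poor matches is nearly optimal for estimating such an effect. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) studied models with smooth propensity scores, and Bonvini et al. (2023) obtained the corresponding rates for treatment rules. These results do not determine the rate under geometric noise. That condition controls where the effect changes sign, and allows its magnitude to be as rough as the baseline outcome.

This paper makes two contributions. First, in the setting of Wu et al. (2020), we find the exact order of the minimax regret and show that M-learning with a caliper attains it. When confounding determines the rate, the exponent is more than three times the earlier one. Second, we find the minimax exponent for irregular covariate distributions. Close pairs are drawn mostly from dense regions, where the effect may vanish while confounding does not. The rate therefore depends on the integrability of the covariate density, a dependence that is absent from the model of Gao and Han (2020). The lower bound rests on a cascade of random $2\times2$ matrices that reproduces a treatment effect by confounding alone.

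## 2 Methodology

### 2.1 Matching-Based Value and Regret

We observe independent copies $Z_i=(H_i,A_i,R_i)$, $i\le n$, of covariates $H$ with support $\mathcal X\subset[0,1]^d$, a treatment $A\in\{-1,1\}$ and an outcome $R\in[-1,1]$. Let $\pi(a,h)=P(A=a\mid H=h)$, and write $P(B)$ for $P(H\in B)$. The matching function $g$ is nonnegative and nondecreasing on $[0,2]$, scaled so that $g(2)=1$. Put $\psi(x)=\operatorname{sign}(x)g(|x|)$ and
$$M(h,h')=E\{\psi(R_1-R_2)\mid H_1=h,\,A_1=1,\,H_2=h',\,A_2=-1\},\qquad \Delta(h)=M(h,h).$$
For $g(x)=x/2$, $\Delta$ is half the difference in conditional means. For $g=1$ it is the conditional probability of a win minus that of a loss.

Given $H$, let $R^+$ and $R^-$ be independent draws from the two conditional outcome distributions. The M-learning value of a rule $\mathcal D$ is
$$V(\mathcal D;g)=E\big[g(|R^+-R^-|)\,I\{\mathcal D(H)(R^+-R^-)\ge0\}\big].$$
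It is maximized by the sign of $\Delta$. The quantity bounded by Wu et al. (2020) is the regret
$$\operatorname{Reg}(\mathcal D)=\sup_{\mathcal D'}V(\mathcal D';g)-V(\mathcal D;g)=\int|\Delta|\,I(\mathcal D\Delta<0)\,dP .$$

### 2.2 M-Learning with a Caliper

Call two subjects *matched* if they have opposite treatments and $\|H_i-H_j\|_\infty\le r$. With $\phi(x)=(1-x)_+$, define
$$\ell(f;Z_i,Z_j)=r^{-d}I(i,j\text{ matched})\,|\psi(R_i-R_j)|\,\phi\{A_i\operatorname{sign}(R_i-R_j)f(H_i)\}.$$
Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $\exp\{-\|h-h'\|_2^2/(4t^2)\}$, and let $\hat f$ minimize
$$\mathcal L_n(f)+\lambda\|f\|^2,\qquad \mathcal L_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell(f;Z_i,Z_j).\tag{1}$$
The rule $\hat{\mathcal D}$ assigns treatment $1$ where $\hat f\ge0$. This is the weighted support vector machine of Wu et al. (2020), with caliper matched sets and no division by the size of the matched set. The optimal caliper can be so small that most subjects are unmatched.

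### 2.3 M-Learning with Multiple Calipers

For irregular designs we use many calipers at once. A *level-$j$ cube* is a cell of the dyadic partition of $[0,1]^d$ into cubes of side $2^{-j}$. Let $J=\lfloor d^{-1}\log_2n\rfloor$ and $\Lambda=2^{d+5}\log n$. Let $s$ and $L$ be the smoothness constants in (C.2) below.

1. In each cube $c$ of level at most $3J$, pair treated subjects with controls in order of their indices. This gives $m_c$ disjoint pairs, where $m_c$ is the smaller of the two arm counts.
2. Consider a level-$i$ cube $Q$ and integers $i\le j\le J$, $j\le k\le3J$. Collect the pairs formed in the level-$k$ subcubes of $Q$. If $j<J$, keep only those lying in a level-$j$ cube with at most $2\Lambda$ subjects. Let $N$ be the number of pairs kept, and let $\Psi$ be the sum of $\psi(R_{\rm treated}-R_{\rm control})$ over them. The cube $Q$ *votes* for $\operatorname{sign}(\Psi)$ if
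$$|\Psi|>L2^{-ks}N+\sqrt{\Lambda N}.\tag{2}$$
3. Let $\tilde{\mathcal D}(h)$ be the first vote, in a fixed order of $(j,k)$, of the smallest voting cube containing $h$. If there is none, set $\tilde{\mathcal D}(h)=1$.

Using the smallest significant neighborhood is a known device in adaptive classification (e.g., Balsubramani et al., 2019). The count restriction in step 2 lets sparse regions vote without interference from dense ones.

## 3 Theoretical Properties

Fix $\pi_0\in(0,1/2)$, $s\in(0,1]$, $L>0$ and $C_0\ge4$. Put $\sigma=s/d$ and fix $\alpha\ge\sigma$. We use the following conditions.

**(C.1)** $\pi(a,h)\ge\pi_0$ for $a=\pm1$ and $h\in\mathcal X$.

**(C.2)** $|M(h_1,h_1')-M(h_2,h_2')|\le L\max(\|h_1-h_2\|_\infty,\|h_1'-h_2'\|_\infty)^s$ on $\mathcal X\times\mathcal X$.

**(C.3)** Let $\tau(h)$ be the Euclidean distance from $h$ to $\{h'\in\mathcal X:\Delta(h)\Delta(h')\le0\}$. For all $v>0$,
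$$E\big[|\Delta(H)|\exp\{-\tau(H)^2/v\}\big]\le C_0v^{\alpha d/2}.$$

**(C.4)** $C_0^{-1}r^d\le P(\|H-h\|_\infty\le r)\le C_0(2r)^d$ for $h\in\mathcal X$ and $0<r\le1$.

These correspond to assumptions (A.1)–(A.3) of Wu et al. (2020). Condition (C.1) makes explicit the overlap needed to find matches, and $\pi$ need not be continuous. For linear $g$, (C.2) with $s=1$ is the Lipschitz form of their differentiability assumption on the conditional means. For other $g$, it imposes the same smoothness on the comparison that the method actually uses. Condition (C.3) is their (A.2) with decision function $f^*=\Delta$ and with distance defined as in Steinwart and Scovel (2007). Their (A.1) and (A.3) imply (C.4). Since (C.2) gives $|\Delta|\le L\tau^s$, the restriction $\alpha\ge\sigma$ loses nothing.

### 3.1 Exact Convergence Rate of M-Learning

Let $\mathcal P_{\rm reg}$ be the set of distributions satisfying (C.1)–(C.4), and put
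$$\delta_n=\max\big\{n^{-\alpha/(2\alpha+1)},\ n^{-2/(2+1/\alpha+d/s)}\big\}.$$

**Theorem 3.1.** *Take $r=\delta_n^{1/s}$, $t=\delta_n^{1/(\alpha d)}$ and $\lambda=\delta_nt^d$ in (1). There are constants $c,C>0$ such that, for every matching function $g$ and all $n\ge2$,*
$$c\,\delta_n\le\inf_{\mathcal D_n}\sup_{\mathcal P_{\rm reg}}E\operatorname{Reg}(\mathcal D_n)\le\sup_{\mathcal P_{\rm reg}}E\operatorname{Reg}(\hat{\mathcal D})\le C\delta_n ,$$
*where the infimum is over all estimated rules. The lower bound holds even if $H$ is known to be uniform on $[0,1]^d$.*

All proofs are in the Appendix.

**Remark 1.** Reading the exponent in their nearest-neighbor term as the reciprocal of the dimension, the bound of Wu et al. (2020) is at least of order $\lambda^{-1/2}n^{-1/(d+2)}+\lambda^{\alpha/(1+\alpha)}$ for $\lambda\le1$. Its exponent is thus at most $2\alpha/\{(3\alpha+1)(d+2)\}$. For $s=1$, Theorem 3.1 gives
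$$\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{2\alpha}{(d+2)\alpha+1}\Big\}.$$
This is always larger, and the second entry is more than three times as large.

**Remark 2.** The rate $\delta_n$ has the form found by Gao and Han (2020) up to logarithms, with $\alpha d$ in place of their effect smoothness $\beta_\tau\le1$. A $\beta_\tau$-Hölder effect satisfies (C.3) with $\alpha d=\beta_\tau$. The converse fails, and $\alpha d$ may be arbitrarily large here.

### 3.2 Convergence Rates for Irregular Designs

We now remove (C.4). For $1<q\le\infty$, let $\mathcal P_q$ consist of the distributions satisfying (C.1)–(C.3) whose covariate density has $L^q$ norm at most $C_0$. Let $\mathcal P_1$ consist of all distributions satisfying (C.1)–(C.3), with or without a density.

If $\sigma\ge\alpha/(2\alpha+1)$, set $e_q=\alpha/(2\alpha+1)$. Otherwise define
$$\beta=\min\{\sigma,(q-2+\sigma)_+\},\quad \bar q=\min\Big\{q,\frac q{q-1}\Big\},\quad \kappa=1+\sigma+\beta,\quad \omega=(1+\sigma)\bar q+(1-2\sigma)\beta,$$
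with $\bar q=1$ at $q=1$ and $q=\infty$, and set
$$\eta_q=\beta\min\Big\{\frac{1-\sigma}\omega,\ \frac1{2\kappa}\Big\},\qquad e_q=\frac{\alpha\{\sigma+(1-2\sigma)\eta_q\}}{\alpha+\eta_q}.\tag{3}$$

**Theorem 3.2.** *For every $g$ and every $q\in[1,\infty]$ there is a constant $C$ such that the rule of Section 2.3 satisfies, for all large $n$,*
$$\sup_{\mathcal P_q}E\operatorname{Reg}(\tilde{\mathcal D})\le n^{-e_q}(\log n)^C.$$

**Theorem 3.3.** *For every $g$, every $q\in[1,\infty]$, every $\epsilon>0$ and all large $n$,*
$$\inf_{\mathcal D_n}\sup_{\mathcal P_q}E\operatorname{Reg}(\mathcal D_n)\ge n^{-e_q-\epsilon}.$$

**Remark 3.** Suppose $\sigma<\alpha/(2\alpha+1)$, and put $q_1=1+(1+\sigma)/(1-2\sigma^2)$. Then (3) has four phases:
$$\eta_q=\begin{cases}0,&1\le q\le2-\sigma,\\[2pt] \dfrac{(1-\sigma)(q-2+\sigma)}{(2-\sigma)(q-1+2\sigma)},&2-\sigma\le q\le2,\\[8pt] \dfrac{\sigma(1-\sigma)}{(1+\sigma)q/(q-1)+\sigma(1-2\sigma)},&2\le q\le q_1,\\[8pt] \sigma/(2+4\sigma),&q_1\le q\le\infty.\end{cases}$$
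The exponent $e_q$ increases strictly with $\eta_q$ and equals $\sigma$ when $\eta_q=0$. Hence $n^{-s/d}$ can be improved by a power of $n$ exactly when $q>2-s/d$. Theorem 3.1 corresponds to $\eta=\sigma/(1+2\sigma)=2\eta_\infty$ in (3). Giving up the lower bound in (C.4) therefore costs a power of $n$ even for bounded densities.

## 4 Numerical Comparison

The table evaluates the exponent $e$ in the regret $n^{-e}$ for $s=1$. The last four columns are minimax exponents.

| $d$ | $\alpha$ | Wu et al. (2020), at most | $\mathcal P_1$ | $\mathcal P_2$ | $\mathcal P_\infty$ | $\mathcal P_{\rm reg}$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 0.125 | 0.333 | 0.333 | 0.333 | 0.333 |
| 5 | 2 | 0.082 | 0.200 | 0.231 | 0.234 | 0.267 |
| 10 | 1 | 0.042 | 0.100 | 0.127 | 0.128 | 0.154 |

## 5 Discussion

Positive reweighting of the covariates leaves the optimal rule unchanged, a fact exploited by Kallus (2021). A caliper is such a reweighting, which is why poor matches may be discarded. Our results quantify how much this gains and show when irregularity of the design removes the gain.

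Several questions remain open. For $\mathcal P_q$ we have identified the exponent but not the subpolynomial factors. The rule $\tilde{\mathcal D}$ adapts to $\alpha$ and $q$ but uses $s$ and $L$. Its constants were chosen for the proof, and we have not studied it by simulation. Smoothness $s>1$ and failure of overlap are not covered.

## Appendix

Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the distribution. Both lower bounds use outcomes $R=\pm1$ with conditional means $\mu_a(h)$. In that case $M(h,h')=\{\mu_1(h)-\mu_{-1}(h')\}/2$ for every $g$. Since $e^{-x}\lesssim x^{-\alpha d/2}$, condition (C.3) holds whenever
$$E\{|\Delta(H)|\,\tau(H)^{-\alpha d}\}\ \text{ is below a sufficiently small constant.}\tag{4}$$

### Proof of Theorem 3.1

Write $\delta=\delta_n$ and $n_*=n\min(1,nr^d)$. The definitions give $r\le t$ and
$$r^s=t^{\alpha d}=\delta,\qquad n_*t^d\delta^2=1.\tag{5}$$

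*Step 1: estimation error.* We adapt the stability argument of Bousquet and Elisseeff (2002). Let $\mathcal L(f)=E\ell(f;Z_1,Z_2)$. Define $\mathcal L_n'$ and $\hat f'$ by replacing $Z_1,Z_2$ with independent copies. Let $U$ be the number of ordered matched pairs involving subject 1 or 2, summed over the two samples. Strong convexity and $\|f\|_\infty\le\|f\|$ give
$$2\lambda\|\hat f-\hat f'\|^2\le(\mathcal L_n-\mathcal L_n')(\hat f')-(\mathcal L_n-\mathcal L_n')(\hat f)\le\frac{U\|\hat f-\hat f'\|}{n(n-1)r^d}.$$
By (C.4), $E(U\mid Z_1,Z_2)\lesssim1+nr^d$ and $P(1,2\text{ matched})\lesssim r^d$. By symmetry, and because $\hat f'$ is independent of $(Z_1,Z_2)$,
$$E\{\mathcal L(\hat f)-\mathcal L_n(\hat f)\}=E\{\ell(\hat f';Z_1,Z_2)-\ell(\hat f;Z_1,Z_2)\}\lesssim\frac1{\lambda n_*}=\delta.$$
Consequently, for every fixed $f_0$,
$$E\mathcal L(\hat f)-\mathcal L(f_0)\le\lambda\|f_0\|^2+C\delta.\tag{6}$$

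*Step 2: approximation.* As in Steinwart and Scovel (2007), we smooth the optimal rule. We may assume $\Delta\not\equiv0$. Let $\mathcal X_\pm=\{h\in\mathcal X:\pm\Delta(h)>0\}$. Put $o(x)=\operatorname{sign}\{\operatorname{dist}(x,\mathcal X_-)-\operatorname{dist}(x,\mathcal X_+)\}$ on $[-1,2]^d$, and $o=0$ elsewhere. Let $f_0=\gamma_t*o$, where $\gamma_t$ is the $N(0,t^2I)$ density. Then $|f_0|\le1$. The kernel equals $(4\pi t^2)^{d/2}\int\gamma_t(h-x)\gamma_t(h'-x)\,dx$, so $\|f_0\|^2\lesssim t^{-d}$.

If $\Delta(h)\ne0$, then $o=\operatorname{sign}\Delta(h)$ on the open ball about $h$ of radius $\min\{\tau(h)/2,1\}$. The Gaussian tail bound and (C.3) give
$$\int(|\Delta|-\Delta f_0)\,dP\lesssim\int|\Delta|e^{-\tau^2/(16t^2)}dP+e^{-1/(4t^2)}\lesssim\delta.\tag{7}$$

*Step 3: calibration.* Let $\rho(h)=r^{-d}P(1,2\text{ matched}\mid H_1=h)$. By (C.1) and (C.4), $\rho\asymp1$. The hinge loss is linear on $[-1,1]$, so (C.2) gives, uniformly over $|f|\le1$,
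$$\mathcal L(f)=\mathcal L(0)-\int\rho\Delta f\,dP+O(r^s).$$
Let $\bar f$ be $\hat f$ truncated to $[-1,1]$, so that $\mathcal L(\bar f)\le\mathcal L(\hat f)$. Then
$$\operatorname{Reg}(\hat{\mathcal D})\lesssim\int\rho(|\Delta|-\Delta\bar f)\,dP\le\mathcal L(\hat f)-\mathcal L(f_0)+\int\rho(|\Delta|-\Delta f_0)\,dP+Cr^s.$$
The upper bound follows from (5)–(7).

*Step 4: lower bound.* We perturb the propensity and the baseline together, following Robins et al. (2009) and Kennedy et al. (2024); see also Hou and Li (2026) for uniform designs.

Let $H$ be uniform, and partition $[0,1]^d$ into cubes $Q$ of side $1/\lceil1/t\rceil$. Fix a $C^\infty$ function that is positive on $(0,1)^d$ and zero elsewhere, and let $b_Q$ be its copy rescaled to $Q$. Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\varphi(x-k)^2=1$. For independent uniform signs $\varepsilon_Q$ and $\xi_k$, put
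$$\Delta=c_2\delta\sum_Q\varepsilon_Qb_Q,\qquad \xi(h)=\sum_k\xi_k\varphi(h/r-k),$$
$$\pi(a,h)=\tfrac12\{1+ac_1\xi(h)\},\qquad \mu_a(h)=\Delta(h)\{a-\xi(h)/c_1\}.$$
Choose $c_1$ small enough for (C.1). We have $|\mu_a|\lesssim c_2\delta$ and $\|\nabla\mu_a\|_2\lesssim c_2\delta/r$. On $Q$, $\tau\ge\operatorname{dist}(\cdot,\partial Q)$ and $b_Q\lesssim\{\operatorname{dist}(\cdot,\partial Q)/t\}^{\alpha d}$. So (C.2) and (4) hold for small $c_2$.

Condition on $\varepsilon$ and the covariates, and average over the $\xi_k$. Call a subject *isolated* if no other subject is within sup-distance $2r$. The $\xi_k$ affecting an isolated subject affect no one else. Since $E\xi(h)=0$ and $E\xi(h)^2=1$,
$$E\big[\pi(a,h)\{1+y\mu_a(h)\}/2\big]=1/4\qquad(a,y=\pm1).$$
Thus the pair $(A,R)$ of an isolated subject is uniform and independent of all other pairs.

Now change one sign $\varepsilon_Q$. For the non-isolated subjects, revealing the $\xi_k$ can only increase the Kullback–Leibler divergence. Each such subject in $Q$ then contributes $O(c_2^2\delta^2)$, and those outside $Q$ contribute nothing. The expected number of non-isolated subjects in $Q$ is $O(n_*t^d)$, so the divergence is $O(c_2^2)$ by (5). For small $c_2$, Pinsker's inequality shows that any rule errs at any given interior point of $Q$ with probability at least $1/4$ under the prior. The Bayes regret is therefore at least $\frac14\int|\Delta|\gtrsim\delta$. □

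### Proof of Theorem 3.2

Write $\lessapprox$ for an inequality up to a constant times a power of $\log n$. Cubes of probability zero are ignored, and suprema over cubes are taken within $\mathcal X$.

Choose $t=2^{-i}$ with $t^d\asymp n^{-e_q/\alpha}$. Since $e_q<\alpha$ when $\alpha>\sigma$, and also when $e_q=\alpha/(2\alpha+1)$, we have $i\le J$ for large $n$. Put $\nu=(nt^d)^{-1/2}$ and $G=n^{1-2\sigma}t^d$. As $e_q\le\alpha/(2\alpha+1)$, we have $\nu\lesssim n^{-e_q}$. If $\sigma<\alpha/(2\alpha+1)$, then (3) shows that $G$ grows as a positive power of $n$ and
$$n^{-\sigma}G^{-\eta_q}\asymp n^{-e_q}\asymp t^{\alpha d}.\tag{8}$$

*Step 1: votes are correct.* For $j<J$, let $S_j^-$ and $S_j^+$ be the unions of the level-$j$ cubes with $nP(B)\le\Lambda$ and with $nP(B)\le4\Lambda$, respectively. Let $S_J^\pm=[0,1]^d$. Let $\mathcal E$ be the event that

- every $\Psi$ is within $\sqrt{\Lambda N}$ of its conditional mean given all covariates and treatments; and
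- for each $j<J$, the union of the level-$j$ cubes with at most $2\Lambda$ subjects lies between $S_j^-$ and $S_j^+$.

The pairs in each $\Psi$ are disjoint. The Hoeffding and Chernoff inequalities and a union bound give $P(\mathcal E^c)\lesssim1/n$.

Call a level-$i$ cube $Q$ *pure* if $\Delta$ has one strict sign $\varepsilon_Q$ on $Q\cap\mathcal X$. On the other cubes $\tau\le\sqrt d\,t$, so by (C.3) they contribute $O(t^{\alpha d})$ to the regret.

A subscript $c$ on a function denotes its $P$-average over the cube $c$. Let $Q$ be pure and $r=2^{-k}$. On $\mathcal E$, (C.2) gives
$$\varepsilon_Q\Psi\ge\sum_{c\text{ kept}}|\Delta|_c\,m_c-Lr^sN-\sqrt{\Lambda N}.\tag{9}$$
The same holds for the statistics of every subcube of $Q$, so none of these cubes casts a wrong vote. Hence, on $\mathcal E$, the rule is correct throughout $Q\cap\mathcal X$ if $Q$ votes. Put $w=|\Delta|\cdot P(\mathcal E,\ Q\text{ does not vote})$ on each pure $Q$, and $w=0$ elsewhere. Then
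$$E\operatorname{Reg}(\tilde{\mathcal D})\lesssim t^{\alpha d}+n^{-1}+\int w\,dP.\tag{10}$$
The function $w$ is deterministic and lies in $[0,1]$. It oscillates by at most $L2^{-js}$ on each cube of level $j\ge i$.

*Step 2: the consequence of not voting.* Put $\chi(x)=\min(x,x^2)$ and $x_c=nP(c)$. Let $N_+$ and $N_-$ be the arm counts in $c$. Then $N_+N_-/(N_++N_-)\le m_c\le\min(N_+,N_+N_-)$. Expanding $N_+N_-$ over pairs of subjects and using Jensen's inequality gives
$$\frac{\pi_0^2x_c^2}{2(2+x_c)}\le Em_c\le\chi(x_c).$$
Thus $Em_c\asymp\chi(x_c)$.

Fix $(j,k)$ as in Section 2.3 and a pure $Q$. Summing over level-$k$ cubes, let
$$X=\sum_{c\subset Q\cap S_j^-}|\Delta|_c\,m_c,\qquad N'=\sum_{c\subset Q\cap S_j^+}m_c.$$
If $\mathcal E$ holds and $Q$ does not vote, then (2) and (9) give $X\le2Lr^sN'+2\sqrt{\Lambda N'}$.

The Efron–Stein inequality gives $\operatorname{Var}X\le\sum_lE(X-X_{-l})^2$, where $X_{-l}$ is computed without subject $l$. A deletion changes $X$ by at most one, and at most $2m_c$ subjects in $c$ can change it. So $\operatorname{Var}X\le2EN'$, and
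$$P(\mathcal E,\ Q\text{ does not vote})\,EX\le\sqrt{2EN'}+2Lr^sEN'+2\sqrt{\Lambda EN'}.$$
Summing over the at most $t^{-d}$ pure cubes and applying the Cauchy–Schwarz inequality, we obtain
$$T_{jk}:=\frac1n\sum_{c\subset S_j^-}w_c\chi(x_c)\lessapprox r^s\Phi_{jk}+\nu\sqrt{\Phi_{jk}},\qquad \Phi_{jk}:=\frac1n\sum_{c\subset S_j^+}\chi(x_c).\tag{11}$$

*Step 3: reduction to one level.* Call a cube *rich* if $nP(B)\ge1$, and *poor* otherwise. For $i\le j\le J$, let $U_j$ be the union of the level-$j$ cubes $B\subset S_j^-$ that are rich or satisfy $\sup_Bw\le4L2^{-js}$. We claim that
$$\int w\,dP\le2\nu^2+2\sum_{j=i}^J\int_{U_j}w\,dP.\tag{12}$$
The poor level-$i$ cubes have total probability at most $\nu^2$. Consider a point lying in none of them and in no $U_j$. Its level-$J$ cube is poor. Let $B$ be the largest poor cube containing it, say of level $j>i$, and let $B'$ be the rich parent of $B$.

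The point is outside $U_{j-1}$, so $nP(B')>\Lambda$. It is outside $U_j$, so $\sup_Bw>4L2^{-js}$, and hence $w\ge\frac12\sup_Bw$ on $B'$. Therefore $\int_Bw\,dP\le(2/\Lambda)\int_{B'}w\,dP$. The sum over all such $B$ is at most $(2^{d+1}J/\Lambda)\int w\,dP\le\frac12\int w\,dP$. This proves (12).

*Step 4: the coarse caliper.* Fix $j$ and put $\rho=2^{-j}$ and $u=(n\rho^d)^{-1}\le1$. Counting cubes gives $\Phi_{jj}\le P(S_j^+)\lessapprox u$. For $j=J$ this holds because $u\asymp1$. So $T_{jj}\lessapprox u\rho^s+\nu\sqrt u$ by (11).

Let $V_j=\rho^d\sum_{B\subset U_j}\sup_Bw$, summed over level-$j$ cubes. Separating rich and poor cubes gives
$$\max\Big(\int_{U_j}w\,dP,\ uV_j\Big)\le T_{jj}+4Lu\rho^s\lessapprox u\rho^s+\nu\sqrt u.\tag{13}$$
Since $u\rho^s=n^{-\sigma}u^{1-\sigma}\le n^{-\sigma}$, equations (10), (12) and (13) prove the theorem when $\sigma\ge\alpha/(2\alpha+1)$ or $\beta=0$.

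*Step 5: the fine caliper.* Assume now that $\sigma<\alpha/(2\alpha+1)$ and $\beta>0$. Put $G_u=u\rho^{2s}/\nu^2=u^{1-2\sigma}G$. If $G_u\le1$, the bound in (13) is at most $2\nu$, which suffices. So suppose $G_u>1$. Then (13) gives $V_j\lessapprox\rho^s$ and $\int_{U_j}w\,dP\lessapprox u\rho^s$.

For $k\ge j$, write $Y=(\rho/r)^d$, so that $nr^d=1/(uY)$. The inequality $x\le\chi(x)+\sqrt{\chi(x)}$ and Cauchy–Schwarz give
$$\int_{U_j}w\,dP\le T_{jk}+\sqrt{T_{jk}V_j\,uY}.\tag{14}$$
Let $p$ be the covariate density. If $q\le2$, then $\chi(x)\le x^q$, so $\Phi_{jk}\le(uY)^{1-q}\|p\|_q^q$. If $q>2$, Hölder's inequality gives
$$\Phi_{jk}\le(uY)^{-1}\int_{S_j^+}p^2\le(uY)^{-1}P(S_j^+)^{2-\bar q}\|p\|_q^{\bar q}.$$
In both cases $\Phi_{jk}\lessapprox u^{1-\bar q}Y^{\sigma-\beta-1}$, and (11) becomes
$$\frac{YT_{jk}}{u\rho^s}\lessapprox u^{-\bar q}Y^{-\beta}+\big(u^{-\bar q}Y^{1+\sigma-\beta}/G_u\big)^{1/2}.$$
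Take $Y$ to be the largest power of $2^d$ not exceeding $(u^{-\bar q}G_u)^{1/\kappa}$. Then $1\le Y\le n/u$, so $r^{-d}\le n^2$ and $k\le3J$ for large $n$. Both terms on the right are now of order
$$\Xi=(u^{-\omega}G^{-\beta})^{1/\kappa}.$$
By (3), $\kappa\eta_q/\beta\le1/2$ and $\omega\eta_q/\beta\le1-\sigma$. Combining (14) with the coarse bound,
$$\int_{U_j}w\,dP\lessapprox u\rho^s\min(1,\Xi^{1/2})\le n^{-\sigma}u^{1-\sigma}\,\Xi^{\kappa\eta_q/\beta}\le n^{-\sigma}G^{-\eta_q}.$$
The theorem follows from (8), (10) and (12). □

### Proof of Theorem 3.3

If $\sigma\ge\alpha/(2\alpha+1)$, the uniform-design bound in Theorem 3.1 applies. Assume otherwise, so that $\sigma<1/2$. The classes $\mathcal P_q$ decrease in $q$, and $e_q\to\sigma$ as $q\downarrow2-\sigma$. It therefore suffices to treat $q>2-\sigma$.

We compare mixtures whose moments nearly agree up to a fixed order. Aronow and Lopatto (2026) used that general strategy for variance estimation under rough design. Here the mixtures come from the matrix cascade of Steps 2–4.

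*Step 1: scales.* Fix an integer $K>2/\epsilon$ with $K\ge2$. Constants may depend on $K$. Take $t$ and $G$ as in (8). Choose $\theta$, a dyadic length $\rho$, and $Y=m^K$ with $m$ a power of $2^d$, as follows.

| Range | $\theta$ | $Y\asymp$ | $u_0$ | $\rho^d\asymp$ |
|---|---|---|---|---|
| $2-\sigma<q\le2$ | $1$ | $G^{\bar q/\omega}$ | $Y^{-\beta/\bar q}$ | $1/(nu_0)$ |
| $2<q<q_1$ | $\sigma$ | $G^{\bar q/\omega}$ | $Y^{-\beta/\bar q}$ | $1/(nu_0)$ |
| $q_1\le q\le\infty$ | $\sigma/2$ | $G^{1/(1+2\sigma)}$ | $Y^{-\sigma/2}$ | $1/n$ |

Then $m$ grows as a positive power of $n$, and $Y\lesssim n$. Substitution in each row gives
$$u_0\rho^s\asymp n^{-e_q},\qquad nu_0\rho^dY^{(\sigma-\theta)_+}\asymp1,\qquad (t/\rho)^d(nu_0\rho^d)^2\rho^{2s}\asymp Y^{1+\sigma},\tag{15}$$
$$u_0^q\,Y^{\sigma+\theta(q-2)}=1\qquad(q<\infty).\tag{16}$$
In particular $t/\rho\to\infty$. Put $u=u_0/m$ and $D=\rho^s/m$.

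Partition $[0,1]^d$ into cubes $Q$ of side $t$. Tile the concentric subcube of side $t/2$ in each $Q$ by *blocks* of side $\rho$. There are $O(n)$ blocks in all.

Each block is the root of a tree of depth $K$. To form the children of a node, split it into $m$ equal cubes and shrink each concentrically by a factor of two. The $Y$ leaves have union $\Omega$, of volume $2^{-dK}\rho^d$. A *configuration* on the block is a function
$$f(h,a,y)=p_a(h)\{1+y\mu_a(h)\}/4,\qquad h\in\Omega,\quad a,y=\pm1,$$
extended by zero off $\Omega$. It is *null* if $\mu_1=\mu_{-1}$. The *signal* $f_0$ has $p_a=u$ and $\mu_a=aD$. On each leaf, $f$ is a linear function of the $2\times2$ matrix with rows $(p_a,\ p_a\mu_a)$, $a=\pm1$.

*Step 2: a complex-valued null configuration.* Independently, declare each node at depths $1,\dots,K-1$ *heavy* with probability $p_*=m^{\sigma-2\theta}$. Leaves are never heavy. At a non-heavy node set $v=1$ and $\zeta=0$. At a heavy node set $v=m^\theta$ and $\zeta=(3/p_*)e^{\mathrm i\vartheta}$, where $\vartheta$ has density
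$$\frac1{2\pi}\Big\{1+2\sum_{j\ge1}3^{-j}p_*^{j-1}\cos j\vartheta\Big\}\ge0\quad\text{on }[0,2\pi).$$
At depths $1,\dots,K-1$ this gives $E\zeta^j=1$ for all $j\ge0$, and hence
$$E(1-\zeta)^j=0\qquad(j\ge1).\tag{17}$$
Give each non-root node an independent $\xi$, uniform on the unit circle. Let $W(h)$ be the product of the $v$'s along the path to the leaf containing $h$.

Place the matrix of $f_0$ at the root and call its control row *leading*. If a parent has leading row $x$ and other row $x'$, its child receives
$$x'\mapsto x'+4v\xi\,x,\qquad x\mapsto x+\frac{1-\zeta}{4v\xi}\,x',\tag{18}$$
using the child's $(v,\zeta,\xi)$. The two updates are simultaneous. Rows keep their treatment labels, and the image of $x'$ becomes the leading row. The map (18) multiplies the determinant by $\zeta$.

Along a path, let $F_l$ be the matrix at depth $l$ and $(P_l,\ P_l\mu^{(l)})$ its leading row. Since $|1-\zeta|\le4v^2$, induction shows that
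$$3v|P_{l-1}|\le|P_l|\le5v|P_{l-1}|,$$
and that the first entry of the other row has modulus at most $2v|P_{l-1}|\le|P_l|$. At a leaf, $\det F_K=0$ and $P_K\ne0$. The leaf matrices therefore define a complex null configuration $f$, with common mean $\mu=\mu^{(K)}$ and $|p_a|\le5^KuW$.

Next, $\det F_{l-1}=0$ unless the first $l-1$ nodes of the path are all heavy. In that case $|\det F_{l-1}|=2u^2D(3m^{2\theta-\sigma})^{l-1}$ and $|P_{l-1}|\ge u(3m^\theta)^{l-1}$. In every case, then,
$$|\mu^{(l)}-\mu^{(l-1)}|=\frac{|\det F_{l-1}|}{|P_lP_{l-1}|}\le Dm^{-\sigma(l-1)}.$$
So $|\mu|\lesssim D$. Two leaves whose paths separate at depth $l$ are at distance $\gtrsim\rho m^{-l/d}$, and their values of $\mu$ differ by $O(Dm^{-\sigma(l-1)})$. Leaves are at distance $\gtrsim\rho m^{-1/d}$ from the boundary of the block. Thus $\mu$, set to zero outside the block, has $s$-Hölder constant $O(m^{\sigma-1})=o(1)$. The same is true of the means of $f_0$.

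*Step 3: moments.* For $z=(z_1,\dots,z_k)\in(\Omega\times\{\pm1\}^2)^k$, write $f^{\otimes k}(z)=\prod_lf(z_l)$. Let $\mathcal C_k$ be the set of $z$ for which two points share a leaf. Its relative volume is at most $k^2/Y$. A bar denotes the reflection $y\mapsto-y$, applied to points, configurations or measures.

The product $f^{\otimes k}(z)$ is a polynomial in the coefficients of (18) at the various nodes. At one node,
$$E\Big[(4v\xi)^j\Big(\frac{1-\zeta}{4v\xi}\Big)^{j'}\Big]=I(j=j')\,E(1-\zeta)^j.$$
By (17) and independence, $Ef^{\otimes k}$ is unchanged if every map (18) at depths $1,\dots,K-1$ is replaced by the identity. The map at a leaf containing at most one point may also be replaced, because there $j+j'\le1$.

After these replacements, the entries of the first column are $O(u)$ and those of the second are $O(uD)$. Hence $d_k=f_0^{\otimes k}-Ef^{\otimes k}$ vanishes off $\mathcal C_k$, and for each fixed $k$,
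$$|d_k(z)-d_k(\bar z)|\lesssim u^kD\,I(z\in\mathcal C_k).\tag{19}$$

*Step 4: real configurations.* Fix $k_0$ such that $m^{-k_0/2}\le n^{-2}$ for large $n$. For $x\in\mathbb C^4$, let $f^x$ be the null configuration with
$$p_a^x=x_1uW+x_2\operatorname{Re}p_a+x_3\operatorname{Im}p_a,\qquad \mu^x=\operatorname{Re}\mu+x_4\operatorname{Im}\mu.$$
Then $f=f^{(0,1,\mathrm i,\mathrm i)}$. Take a fixed product grid in $[1,2]\times[0,c]^2\times[0,1]$ with $k_0+1$ values per coordinate. For small $c$ and large $n$, every grid point gives a real, nonnegative null configuration. It satisfies (C.1), has $0<p_a^x\le3uW$, and has mean with Hölder constant $o(1)$.

The product $(f^x)^{\otimes k}$ has degree at most $k$ in each coordinate of $x$. Lagrange interpolation therefore supplies constants $\gamma_x$, independent of $n$, such that
$$f^{\otimes k}=\sum_{x\in\text{grid}}\gamma_x(f^x)^{\otimes k}\qquad(k\le k_0).\tag{20}$$

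Let $\mathcal G$ be the event that no node has more than $m^{1-\theta+(\sigma-\theta)_+}\log^2n$ heavy children. This threshold is at least $\log^2n$ times the larger of one and the expected number. By the Chernoff bound, $P(\mathcal G^c)$ decays faster than any power of $n$. On $\mathcal G$, the average of $W$ over the leaves is at most $(2\log^2n)^KY^{(\sigma-\theta)_+}$.

Write $|f|=\sum_{a,y}\int f\,dh$. By (15), on $\mathcal G$ every real configuration with $p_a\le3uW$ satisfies, for large $n$,
$$4n|f|\le m^{-1/2}.\tag{21}$$
So does $f_0$.

Define the signed measure $\Theta=\sum_x\operatorname{Re}(\gamma_x)P(f^x\in\cdot\,,\mathcal G)$. Split it as $\Theta_1-\Theta_2$ according to the signs of the coefficients. Let $\Theta_0=P(uW/4\in\cdot\,,\mathcal G)$, which is invariant under reflection. With $\delta_{f_0}$ the point mass at the signal, put
$$\Gamma_+=\delta_{f_0}+\Theta_2+\bar\Theta_1+\Theta_0,\qquad \Gamma_-=\bar\Gamma_+.$$
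These are positive measures of bounded mass. Apart from the atoms at $f_0$ and $\bar f_0$, they charge only null configurations. Moreover,
$$\Gamma_+-\Gamma_-=(\delta_{f_0}-\Theta)-\overline{(\delta_{f_0}-\Theta)}.$$
Let $m_k^\pm=\int f^{\otimes k}d\Gamma_\pm$. Take real parts in (20) and apply (19). Since $W\le Y\lesssim n$, the contribution of $\mathcal G^c$ is negligible. For $k\le k_0$ we obtain
$$|m_k^+-m_k^-|\lesssim u^k\{D\,I_{\mathcal C_k}+n^{-2}\}.\tag{22}$$
We also have $W\ge1$ and $EW(h)^2\ge(p_*m^{2\theta})^{K-1}=(Y/m)^\sigma$. The component $\Theta_0$ therefore gives
$$m_k^\pm\gtrsim u^k\ \text{ everywhere},\qquad m_k^\pm\gtrsim u^k(Y/m)^\sigma\ \text{ on }\mathcal C_k.\tag{23}$$

*Step 5: indistinguishability.* Define priors $\Pi_\pm(df)=Z^{-1}e^{4n|f|}\Gamma_\pm(df)$. By symmetry they have the same normalizing constant $Z$, and $1\le Z\lesssim1$ by (21).

Draw $f$ from $\Pi_\pm$ and observe a Poisson process of intensity $4nf$ on the block. The tilt cancels the exponential factor in the Poisson likelihood. The mixture density on ordered $k$-point samples is thus $(4n)^km_k^\pm/(Z\,k!)$. The squared Hellinger distance between the two mixtures is at most
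$$\sum_{k\ge1}\frac{(4n)^k}{k!}\int\frac{(m_k^+-m_k^-)^2}{m_k^++m_k^-}\lesssim(nu\rho^d)^2D^2\,Y^{-1-\sigma}m^\sigma+n^{-2}.$$
For $k\le k_0$ we used (22), (23), $nu\rho^d\le1$ and $\mathcal C_1=\emptyset$. For $k>k_0$ we bounded the integrand by $m_k^++m_k^-$ and used (21).

Squared Hellinger distance is subadditive over independent blocks. By (15), its total over the blocks of one cube $Q$ is
$$O(m^{\sigma-4}+n^{-1})=o(1).\tag{24}$$

*Step 6: the prior on distributions.* Draw independent uniform signs $\varepsilon_Q$. Given these, draw the configurations on the blocks of $Q$ independently from $\Pi_{\varepsilon_Q}$. Outside the blocks put $p_a=1$ and $\mu_a=0$. By (21), the resulting function $f$ has total mass in $[1/2,1]$ for large $n$. Normalize it to a probability distribution.

On each $Q$, add $a\varepsilon_Qn^{-2}\operatorname{dist}(h,\partial Q)^{\max(1,\alpha d)}$ to $\mu_a(h)$. This changes the law of $n$ observations by at most $1/n$ in total variation. It makes $\Delta$ have the strict sign $\varepsilon_Q$ at all points of $\mathcal X$ interior to $Q$.

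Conditions (C.1) and (C.2) hold by Steps 2 and 4. Since $\tau\ge\operatorname{dist}(\cdot,\partial Q)$, and this distance is at least $t/4$ on the blocks,
$$E(|\Delta|\tau^{-\alpha d})\lesssim uDt^{-\alpha d}+n^{-2}=o(1).$$
So (C.3) follows from (4).

For $q<\infty$, (16) gives $u^qEW^q\lesssim m^{-q}$. For $q=\infty$ we have $uW\le1/m$. The tilt is bounded, so with prior probability $1-o(1)$ the unnormalized covariate density on the blocks has $L^q$ norm at most one. On that event the normalized density has norm at most $4\le C_0$, and the distribution belongs to $\mathcal P_q$.

*Step 7: the regret.* Fix an estimator $\mathcal D_n$, a block $B\subset Q$, and a point $h$ in a leaf of $B$. First consider the Poisson experiment with intensity $4nf$, before the perturbation in Step 6. Apply $\mathcal D_n$ to $n$ of the points chosen at random, and use a fixed rule if there are fewer than $n$.

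Given either value of $\varepsilon_Q$, the event that $B$ carries the signal or its reflection and contains no observation has probability $1/Z$. This event is conditionally independent of the process outside $B$. By (24), the two laws of that outside process are at total variation distance $o(1)$. Hence
$$P\{B\text{ carries }f_0\text{ or }\bar f_0,\ \ \mathcal D_n(h)\ne\varepsilon_Q\}\ge\frac{1-o(1)}{2Z}.$$
The Poisson count has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$, uniformly in $f$. The same bound therefore holds for $n$ independent observations from the perturbed distribution, uniformly in $B$ and $h$.

Let $\mathcal R$ be $uD$ times the volume of the points in signal leaves at which $\mathcal D_n$ errs. Then $\mathcal R\le\operatorname{Reg}(\mathcal D_n)$ and $\mathcal R\le uD$. The leaves have total volume $2^{-d(K+1)}$, so $E\mathcal R\gtrsim uD$. Distributions outside $\mathcal P_q$ contribute only $o(uD)$ to this expectation. Consequently
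$$\sup_{\mathcal P_q}E\operatorname{Reg}(\mathcal D_n)\gtrsim uD\asymp n^{-e_q}m^{-2}\gtrsim n^{-e_q-2/K}.$$
Since $2/K<\epsilon$, the proof is complete. □
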